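# The separation complexity of nonmonotone semi-infinite variational inequalities in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a variational inequality with a continuous, possibly nonmonotone, mapping on a bounded subset of $R^n$ described by infinitely many linear inequalities with continuous data. The cutting plane method of Fang, Wu and Birbil is known to reach accuracy $\delta$ after finitely many searches for a violated constraint. For fixed $n\ge2$, we show that its worst-case number of cuts has order $\delta^{-(n+1)/2}$. We then give a method which, supplied with a modulus of continuity of the mapping, needs $O(\delta^{-(n-2)/2})$ searches for $n\ge3$ and $O(\log^2(2/\delta))$ for $n=2$. For $n\ge3$, no deterministic or randomized method has a better worst-case order, even for one fixed and completely known Lipschitz mapping. For Lipschitz mappings, the number of function evaluations is also of optimal order.

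**Keywords** Variational inequality problem · Semi-infinite programming · Cutting plane method · Oracle complexity · Topological degree

## 1 Introduction

Given a continuous mapping $F:R^n\to R^n$ and a nonempty set $X\subset R^n$, the variational inequality problem VI$(X,F)$ asks for a point $x^*\in X$ with

$$F(x^*)^T(x-x^*)\ge0\quad\text{for all }x\in X. \tag{1.1}$$

A general reference is [7]. We are concerned with bounded domains of the form

$$X=\{x\in R^n\mid \langle u(t),x\rangle-\lambda(t)\le0\text{ for all }t\in T\}, \tag{1.2}$$

where $T\subset R$ is compact and $u,\lambda$ are continuous. Following Fang, Wu and Birbil [8], we denote this problem by LSIVI$(X,F)$.

The method of [8] alternates between solving a variational inequality on a polytope and searching $T$ for a constraint violated by more than $\delta$. Its main results [8, Theorems 2 and 3] state that the method stops after finitely many iterations and that a subsequence of its outputs converges to a solution as $\delta\to0$. These results need no monotonicity, and they give no bound on the number of searches. Since each search is a global optimization problem over $T$, this number is a natural measure of cost.

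Burachik and Lopes [2] weakened the boundedness assumptions of outer approximation for monotone operators. Complexity estimates are available for monotone or pseudomonotone mappings, by analytic centers [9], accuracy certificates [15] and first-order methods [17]. Anagnostides et al. [1] obtained a polynomial-time method for Lipschitz mappings that have a Minty solution. None of these estimates covers a general continuous $F$.

In that generality, the best count we know comes from replacing all of $X$ by a polytope. This takes $O(\delta^{-(n-1)/2})$ inequalities [6], an order that cannot be reduced for a ball. Adaptive constructions of such polytopes were studied by Kamenev [13]. The lower bounds for fixed points [3, 4, 12] and for min-max problems [5] concern an unknown mapping on a known domain. A lower bound with a known objective and an unknown convex domain appears in [19], for deterministic methods in a dimension that grows with the accuracy.

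In this paper we determine the order of the number of searches, or *calls*, in every fixed dimension $n\ge3$.

- The method of [8] adds $\Theta(\delta^{-(n+1)/2})$ cuts in the worst case over its admissible runs (Theorem 1).
- A bisection cutting plane method attains the same accuracy with $O(\delta^{-(n-2)/2})$ calls (Theorem 2). It needs a modulus of continuity of $F$, but the bound on the calls does not depend on $F$. No interior point is required. For $n=2$ the bound is $O(\log^2(2/\delta))$.
- Every method needs $\Omega(\delta^{-(n-2)/2})$ calls in the worst case over continuous data, even for one known Lipschitz mapping (Theorem 3).
- For Lipschitz $F$, the new method uses $O(\delta^{-(n-1)})$ evaluations of $F$, which is also optimal (Theorems 2 and 4).

Thus solving the problem is cheaper than approximating its domain, by a factor of order $\delta^{-1/2}$ in the worst case. Constraint data that are Lipschitz on an interval form an easier class, for which we prove a separate lower bound (Theorem 5).

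Section 2 fixes the model and collects the tools. Section 3 analyzes outer approximation, and Sect. 4 presents the new method. Worst-case examples are constructed in Sect. 5, and Sect. 6 contains concluding remarks.

## 2 Preliminaries

The dimension $n\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $n$ and may change from line to line. We write $B$ for the Euclidean unit ball, $e_i$ for the coordinate vectors, $e$ for the vector of ones, and $Q_0=[-1,2]^n$.

**Assumption 1** The set $X$ is nonempty, $\|u(t)\|\le1$ on $T$, and the $2n$ inequalities $0\le x\le e$ belong to the system (1.2).

Any nonempty $X$ in a known box can be put in this form by scaling and by adding $2n$ isolated points to $T$. Assumption 1 is in force throughout. For $x\in R^n$, put

$$v(t,x)=\langle u(t),x\rangle-\lambda(t),\qquad h(x)=\max_{t\in T}v(t,x),\qquad g(x)=\max_{y\in X}F(x)^T(x-y).$$

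The functions $v(t,\cdot)$ and $h$ are convex and 1-Lipschitz. For $S\subset T$ and $\gamma\ge0$, let

$$X_\gamma(S)=\{x\mid v(t,x)\le\gamma\text{ for all }t\in S\}.$$

**Definition 1** A point $x$ is a *$\delta$-approximate solution* if $h(x)\le\delta$ and $g(x)\le\delta$.

**Definition 2** An *oracle with tolerance* $\vartheta\in(0,1]$ receives a point $x$. It *accepts* $x$ if $h(x)\le\vartheta$. Otherwise it *rejects* $x$ and returns some $t$ with $v(t,x)>\vartheta$, together with $u(t)$ and $\lambda(t)$.

This is step 2 of [8, Algorithm 1], and the output of that algorithm is a $\delta$-approximate solution. Our upper bounds hold for every choice of the returned index.

We count cuts by the change they produce in a volume, an idea familiar from polyhedral approximation [13].

**Lemma 1** *Let $1\le d\le n$ and let $K\subset K'$ be nonempty compact convex sets in $R^d$. Suppose that $\|a\|=1$, that $\langle a,\cdot\rangle\le b$ on $K$, and that $\langle a,x\rangle\ge b+s$ for some $x\in K'$ and $0<s\le1$. Then*

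$$\operatorname{vol}(K'+B)-\operatorname{vol}(K+B)\ge c\,s^{(d+1)/2}.$$

*Proof* Consider the points $x+\tau a+w$ with $1-s<\tau\le1-s/2$, $w\perp a$ and $\|w\|^2\le s/2$. They lie in $x+B$. They satisfy $\langle a,\cdot\rangle>b+1$, so they are outside $K+B$. They form a cylinder of the required volume. □

We use two published results. The first is the shallow cut lemma [11, Sect. 3.3], which is trivial for $d=1$.

**Proposition 1** *For each $d\ge1$ there is $q_d<1$ such that, for every unit vector $a\in R^d$, the set $\{y\in B\mid\langle a,y\rangle\le1/(2d)\}$ lies in an explicitly given ellipsoid of volume at most $q_d\operatorname{vol}B$.*

A map $f:\{0,\dots,N\}^d\to\{0,\pm e_1,\dots,\pm e_d\}$ is a *Brouwer function* if $r+f(r)$ always belongs to the grid and $\|f(r)-f(r')\|_\infty\le1$ whenever $\|r-r'\|_\infty\le1$. Every Brouwer function has a zero. The second result is due to Chen and Teng [4, Theorem 2.2].

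**Proposition 2** *For each $d\ge2$ there is $c_d>0$ such that, for all large $N$, a randomized algorithm that finds a zero of every Brouwer function uses, on some such function, an expected number of at least $c_dN^{d-1}$ evaluations.*

Finally, let $Q$ be an $n$-dimensional cube and let $\ell:\partial Q\to R^n\setminus\{0\}$ be continuous. We write $\deg(\ell,Q)$ for the Brouwer degree at $0$ of any continuous extension of $\ell$ to $Q$ [7, Sect. 2.1]. The degree is invariant under homotopies that do not vanish on $\partial Q$. It is additive over a subdivision into cubes on whose boundaries the extension does not vanish. If it is nonzero, then every extension has a zero.

## 3 Outer approximation approach for LSIVI(X, F)

We begin with [8, Algorithm 1], started from a finite set $T_1$ that contains the box indices. At iteration $k$ it computes an approximate solution $x^k\in X_0(T_k)$ of VI$(X_0(T_k),F)$ and calls the oracle with tolerance $\delta$. A returned index is added to $T_k$. The tolerance for the subproblems decreases geometrically. The method stops once that tolerance is at most $\delta$ and $x^k$ is accepted.

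**Theorem 1** *Let $0<\delta\le1/16$. This method adds at most $C\delta^{-(n+1)/2}$ cuts. For some instance with affine $F$, there is an admissible run with exact subproblem solutions that adds at least $c\delta^{-(n+1)/2}$ cuts.*

*Proof* Since $\|u\|\le1$, the point $x^k$ is at distance more than $\delta$ from the added halfspace. By Lemma 1, each cut lowers $\operatorname{vol}(X_0(T_k)+B)$ by at least $c\delta^{(n+1)/2}$. This volume is initially at most $3^n$, which proves the upper bound.

For the lower bound, take $p\ge c\delta^{-(n-1)/2}$ unit vectors $a_1,\dots,a_p$ at mutual distances at least $4\sqrt\delta$. Let $m=\lfloor1/(8\delta)\rfloor$ and $r_j=1/2-2j\delta\ge1/4$ for $0\le j\le m$. Take $F(x)=e/2-x$. Besides the box inequalities, use the constraints

$$(j,i):\qquad\langle a_i,x-e/2\rangle\le r_j .$$

Start with the box and the constraints having $j=0$. Visit the points $x_{ji}=e/2+r_ja_i$, $j<m$, in lexicographic order. For $l\ne i$,

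$$\langle a_l,x_{ji}-e/2\rangle\le r_j(1-8\delta)\le r_{j+1}.$$

Hence $x_{ji}$ lies in the current polytope. It solves the subproblem, because $(j,i)$ is active and $F(x_{ji})=-r_ja_i$. It violates $(j+1,i)$ by $2\delta$, and the oracle may return this constraint. The run therefore adds at least $mp$ cuts. □

The new method approximates $X$ only along selected pieces of hyperplanes. In the rest of this section and in Sect. 4, let $0<\delta\le1$ and $\sigma=\delta/4$. The oracle has tolerance $2\sigma$, and every returned index is added to a finite set $S$.

**Definition 3** The set $S$ *resolves* $W\subset R^n$ if $h\le3\sigma$ on $W\cap X_\sigma(S)$.

Note that a resolved set remains resolved when $S$ grows.

Let $W$ be a cube of dimension $d=n-1$ and side $r$, with $\rho=\sqrt n\,r/\sigma\ge1$. In the following procedure, $P$ always denotes the current polytope $W\cap X_{2\sigma}(S)$.

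**Algorithm 1**

*Step 0.* Let $E$ be the smallest ball in the affine hull of $W$ that contains $W$.

*Step 1.* Stop if the $d$-dimensional volume of $E$, in the original metric, is less than $(\sigma/\sqrt n)^d$. Otherwise choose affine coordinates in which $E=B$. Call the oracle at those of the $2d$ points $\pm e_i/(2d)$ that lie in $W$.

*Step 2.*

- (i) If all $2d$ points were accepted, let $I$ be their convex hull, keep the present coordinates, and go to step 3.
- (ii) If $P=\emptyset$, stop.
- (iii) Otherwise one of the points violates an inequality defining $P$. Its unit normal $a$ satisfies $\langle a,y\rangle\le1/(2d)$ on $P$. Replace $E$ by the ellipsoid of Proposition 1 and go to step 1.

*Step 3.* Find the least $\eta\ge0$ with $P\subset(1+\eta)I$. If $\eta\le1/\rho$, stop.

*Step 4.* Choose $p\in\partial I$ with $(1+\eta)p\in P$, and call the oracle at $m=(1+\eta/2)p$. If $m$ is accepted, replace $I$ by $\operatorname{conv}(I\cup\{m\})$. Go to step 3.

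**Lemma 2** *Algorithm 1 stops with a set $S$ that resolves $W$. It makes at most $C\rho^{(n-2)/2}$ calls if $n\ge3$, and at most $C(1+\log\rho)$ calls if $n=2$.*

*Proof* Steps 1 and 2 preserve the inclusion $P\subset E$. By Proposition 1 they are executed at most $C(1+\log\rho)$ times.

Suppose that the algorithm stops in one of these steps. If $W\cap X_\sigma(S)$ contained a point, then a subcube of $W$ of side $\sigma/\sqrt n\le r$ containing that point would lie in $P$, and hence in $E$. This contradicts either stopping rule. So $W\cap X_\sigma(S)$ is empty and $W$ is resolved.

Now suppose that step 3 is reached. By convexity, $h\le2\sigma$ on $I$ at all times. With $\kappa=2d^{3/2}$ we therefore have

$$\kappa^{-1}B\subset I\subset P\subset B,\qquad 1+\eta\le\kappa. \tag{3.1}$$

On stopping in step 3, each $x\in P$ equals $(1+\eta)p$ for some $p\in I$. Both $p$ and the coordinate origin lie in $W$. Thus the distance from $x$ to $p$ in the original metric is at most $\eta\sqrt n\,r\le\sigma$. Hence $h(x)\le3\sigma$, and $W$ is resolved.

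To count the calls in step 4, consider, in the coordinates of (3.1),

$$\Psi=\operatorname{vol}(P+B)-\operatorname{vol}(I+B).$$

Since $P+B\subset(1+\eta)(I+B)$, we have $0\le\Psi\le C\eta$.

If $m$ is accepted, let $\langle a,\cdot\rangle\le b$ support $I$ at $p$, with $\|a\|=1$. Then $b\ge1/\kappa$, so $\langle a,m\rangle\ge b+\eta/(2\kappa)$.

If $m$ is rejected, the new inequality $v(t,\cdot)\le2\sigma$ holds on $I$ and fails at $m$. Write it as $\langle a,\cdot\rangle\le b$ with $\|a\|=1$. Again $b\ge1/\kappa$, and

$$\langle a,(1+\eta)p\rangle>\frac{1+\eta}{1+\eta/2}\,b\ge b+\frac{\eta}{2\kappa^2}.$$

Apply Lemma 1 to the old and new $I$ in the first case, and to the new and old $P$ in the second. In both cases $\Psi$ decreases by at least $c\eta^{(d+1)/2}$.

The number $\eta$ never increases. Consequently, at most $C\xi^{-(d-1)/2}$ calls are made while $\xi<\eta\le2\xi$. Summing over $\xi=2^j/\rho$ with $0\le j\le\log_2(\kappa\rho)$ completes the proof. □

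## 4 Bisection cutting plane approach for LSIVI(X, F)

We combine Algorithm 1 with two classical devices. One is bisection guided by a degree [14], which also underlies the optimal fixed point method of Chen and Deng [3]. The other is the labeling of a point either by the mapping or by the normal of a violated constraint, as in the simplicial methods of Merrill and Eaves (see [18]). The saving comes from the fact that all points of a resolved set can be labeled without further calls.

Let $\Delta>0$ be the desired gap. Choose an integer $J$ with $3\sqrt n\,2^{-J}\le\sigma$ and

$$\|F(x)-F(x')\|\le\frac{\Delta}{3\sqrt n}\quad\text{whenever }x,x'\in Q_0,\ \|x-x'\|\le3\sqrt n\,2^{-J}. \tag{4.1}$$

This is the only use of a modulus of continuity. Divide $Q_0$ into cubes of side $3\cdot2^{-J}$, and use the standard Freudenthal triangulation of each cube into $n!$ simplices. Every simplex has diameter at most $\sigma$.

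A grid point $x$ in a resolved set is labeled as follows.

- If $v(t,x)>\sigma$ for some $t\in S$, choose such a $t$, put $\ell(x)=u(t)$, and call $x$ a *cut vertex*.
- Otherwise put $\ell(x)=F(x)$ and call $x$ an *$F$-vertex*. In this case $h(x)\le3\sigma$.

A label is never changed. We extend $\ell$ affinely to each simplex, of any dimension, whose vertices are all labeled. The *walls* of a cube are its $n$ sections by the hyperplanes through its center that are parallel to its facets.

**Algorithm 2**

*Step 0.* Let $S$ consist of the box indices. These resolve $\partial Q_0$. Label the grid points of $\partial Q_0$ and set $j=0$.

*Step 1.* If $j=J$, find a simplex in $Q_j$ on which $\ell$ has a zero, and go to step 4.

*Step 2.*

- (i) If $\operatorname{diam}Q_j>\sigma$, apply Algorithm 1 to each wall of $Q_j$.
- (ii) If $j$ is the first index with $\operatorname{diam}Q_j\le\sigma$, call the oracle at the center of $Q_j$. For later indices make no call.

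*Step 3.* Label the unlabeled grid points of the walls of $Q_j$. If $\ell$ has a zero on a simplex of a wall, go to step 4. Otherwise choose, among the $2^n$ subcubes determined by the walls, a cube $Q_{j+1}$ with $\deg(\ell,Q_{j+1})\ne0$. Increase $j$ by one and go to step 1.

*Step 4.* Output an $F$-vertex $\bar x$ of the simplex found.

Note that the degree in step 3 is a signed count of the boundary simplices whose images meet a generic ray from the origin. It is computed from labels that are already available.

**Theorem 2** *Let $F$ be continuous, let Assumption 1 hold, and let $J$ be chosen as above. Algorithm 2 terminates with*

$$h(\bar x)\le\delta,\qquad F(\bar x)^T(\bar x-y)\le\Delta\quad\text{for all }y\in X_0(S)\supset X .$$

*The number of oracle calls is at most*

$$C\delta^{-(n-2)/2}\quad\text{if }n\ge3,\qquad C\log^2(2/\delta)\quad\text{if }n=2,$$

*independently of $F$ and $\Delta$. If $F$ is $L$-Lipschitz on $Q_0$, then $J$ can be chosen so that $F$ is evaluated at most $C(1/\delta+L/\Delta)^{n-1}$ times.*

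*Proof* We first check that labels are assigned only in resolved sets. In step 2(i) this is Lemma 2. In step 2(ii), acceptance of the center gives $h\le3\sigma$ on $Q_j$, while rejection gives an index $t$ with $v(t,\cdot)>\sigma$ on $Q_j$. Either way $Q_j$ is resolved, and so are all later walls.

Let $x_i$ be a cut vertex with index $t$, and let $x$ lie in a simplex having $x_i$ as a vertex. For every $y\in X_0(S)$,

$$\langle\ell(x_i),x-y\rangle=v(t,x)-v(t,y)\ge v(t,x_i)-\sigma>0. \tag{4.2}$$

This remains true as $S$ grows.

Fix $y\in X$, which is an interior point of $Q_0$. All grid points of $\partial Q_0$ are cut vertices, so (4.2) gives $\langle\ell(x),x-y\rangle>0$ on $\partial Q_0$. The linear homotopy from $\ell$ to $x\mapsto x-y$ shows that $\deg(\ell,Q_0)=1$. By additivity, the choice in step 3 is always possible. If $j=J$ is reached, all vertices of $Q_J$ are labeled and its degree is nonzero, so $\ell$ has a zero in $Q_J$. Thus step 4 is reached.

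The simplex found has vertices $x_i$ and convex weights $\mu_i$ with $\sum_i\mu_i\ell(x_i)=0$. By (4.2) and $X\ne\emptyset$, the cut vertices cannot carry all the weight. Hence an $F$-vertex $\bar x$ exists, and $h(\bar x)\le3\sigma\le\delta$.

Let $\bar F$ be the average of the labels of the $F$-vertices, with weights proportional to $\mu_i$. Then $-\bar F$ is a nonnegative combination of the labels of the cut vertices. Taking $x=\bar x$ in (4.2) gives $\bar F^T(\bar x-y)\le0$ for $y\in X_0(S)$. By (4.1),

$$F(\bar x)^T(\bar x-y)\le\|F(\bar x)-\bar F\|\,\|\bar x-y\|\le\Delta .$$

The walls of $Q_j$ have $\rho=12\sqrt n\,2^{-j}/\delta$. For $n\ge3$, Lemma 2 bounds the number of calls by

$$1+C\sum_{j\ge0}(2^{-j}/\delta)^{(n-2)/2}\le C\delta^{-(n-2)/2}.$$

For $n=2$, step 2(i) is executed $O(\log(2/\delta))$ times, each with $O(\log(2/\delta))$ calls.

Finally, the walls contain at most $\sum_{j<J}n(2^{J-j}+1)^{n-1}\le C2^{J(n-1)}$ grid points. In the Lipschitz case we can take $2^J\le C(1/\delta+L/\Delta)$. □

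The next statement adds a rate to the conclusion of [8, Theorem 3].

**Corollary 1** *Run Algorithm 2 successively with $\delta=\Delta=2^{-l}$, $l=0,1,\dots$. The outputs are bounded, and each of their cluster points solves* LSIVI$(X,F)$. *If $n\ge3$ and $k$ is large, a budget of $k$ calls yields an output $x$ with $\max\{h(x),g(x)\}\le Ck^{-2/(n-2)}$.*

*Proof* The outputs lie in $Q_0$, and $h$ and $g$ are continuous. So $h\le0$ and $g\le0$ at a cluster point. For $n\ge3$, the runs up to index $l$ use at most $C2^{l(n-2)/2}$ calls in total. □

When an interior point is known, the output can be made exactly feasible.

**Corollary 2** *Let $n\ge3$ and $0<\varepsilon\le1$. In the setting of Theorem 2, suppose that we know a point $\hat x$ with $h(\hat x)\le-\gamma<0$ and a bound $D\ge1$ for $\|F\|$ on $X$. Then a point $x'\in X$ with $g(x')\le\varepsilon$ can be found with at most $C(D/(\gamma\varepsilon))^{(n-2)/2}$ calls.*

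*Proof* Put $\tau=\varepsilon/(6\sqrt nD)$ and $A(x)=(1-\tau)x+\tau\hat x$. Apply Algorithm 2 to $F\circ A$ with $\delta=\tau\gamma$ and $\Delta=\varepsilon/2$, and let $x'=A(\bar x)$. Convexity gives $h(x')\le(1-\tau)\delta-\tau\gamma\le0$. For $y\in X$,

$$F(x')^T(x'-y)=F(x')^T(\bar x-y)+\tau F(x')^T(\hat x-\bar x)\le\varepsilon/2+3\sqrt n\,D\tau=\varepsilon.\qquad\square$$

## 5 Worst-case examples

We now hide a Brouwer function in the boundary of $X$, while $F$ stays fixed. The relevant part of the boundary will be the graph of a convex function. On this graph, the problem amounts to finding a zero of an unknown gradient plus a known vector field.

The difficulty is that the directions of a Brouwer function may run around closed loops, along which no function can decrease. We therefore construct a single field which, after a gradient is added, permits descent in approximately any prescribed direction. The proof borrows the idea of corrugation from convex integration [10], and it ends with an averaging argument in the spirit of Sullivan [16].

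Below, $\mathbb S$ is the unit sphere of $R^d$, and periodic means $2\pi$-periodic in each coordinate.

**Lemma 3** *Let $d\ge2$. There are smooth maps $\omega:R^d\to R^d$, $G:\mathbb S\times R^d\to R$ and $Y:\mathbb S\times R^d\to R^d$, periodic in $x\in R^d$, such that for all $\theta$ and $x$,*

$$\|Y(\theta,x)-\theta\|\le\frac1{4d},\qquad\langle\nabla_xG(\theta,x)+\omega(x),Y(\theta,x)\rangle\le-1. \tag{5.1}$$

*Proof* For a function $A(\theta,y)$, write $[A](\theta,y)=\int_0^1A(\theta,y+\tau\theta)\,d\tau$. Let $\partial A$ denote its derivative with respect to $y$ in the direction $\theta$. Put

$$\psi(y)=\sum_{j=1}^d2^j\cos y_j,\qquad p(\theta,y)=\langle\nabla\psi(y),\theta\rangle .$$

The function $\psi$ is nonconstant on every line. Indeed, let $j$ be the last index with $\theta_j\ne0$. Along a line with direction $\theta$, the $j$th term has oscillation $2^{j+1}$, while the other terms together have oscillation at most $2^{j+1}-4$. By analyticity, $\tau\mapsto p(\theta,y+\tau\theta)$ has finitely many zeros in $[0,1]$. Compactness and periodicity give $[p^2]\ge b_0$ for some $b_0>0$.

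We claim that, for each fixed smooth periodic $A$ and each integer $m\ne0$,

$$[A\exp(\mathrm imk\psi)]\to0\quad\text{uniformly as }k\to\infty. \tag{5.2}$$

To see this, insert $1=\eta/(\eta+p^2)+p^2/(\eta+p^2)$. By Dini's theorem, $[\eta/(\eta+p^2)]\to0$ uniformly as $\eta\downarrow0$. For fixed $\eta$, the second part equals

$$\frac1{\mathrm imk}\Big[\frac{Ap}{\eta+p^2}\,\partial\exp(\mathrm imk\psi)\Big],$$

which is uniformly $O(1/k)$ after integration by parts. This proves (5.2).

For $k\ge1$, define $\omega_j(y)=j^{-1}\sin(jk\psi(y))$ for $j=1,\dots,d$. With $D$ denoting the Jacobian in $y$, put

$$\xi(\theta,y)=\frac1k(D\omega-D\omega^T)\theta=\sum_{j=1}^d\cos(jk\psi)\,(p\,e_j-\theta_j\nabla\psi).$$

By (5.2), uniformly as $k\to\infty$, we have $[\langle\omega,\theta\rangle]=o(1)$ and

$$[\|\xi\|^2]=\tfrac12\big[(d-2)p^2+\|\nabla\psi\|^2\big]+o(1)\ge\tfrac12b_0+o(1). \tag{5.3}$$

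The $y$-derivatives of $\omega$ and $\xi$ of order $l=0,1,2$ are bounded by $Ck^l$. For small $a>0$, put

$$\Phi_\theta(y)=y+\frac ak\,\xi(\theta,y),\qquad w(\theta,y)=\langle\omega(\Phi_\theta(y)),D\Phi_\theta(y)\theta\rangle .$$

We require $a$ to be so small that $\|(a/k)D\xi\|\le1/(4d)$ for all $k\ge1$. Then $\Phi_\theta$ is a diffeomorphism of $R^d$ that commutes with the period translations, and its inverse is smooth jointly in $\theta$ and $x$. Taylor's formula gives, uniformly in $k$,

$$\begin{aligned}w&=\langle\omega,\theta\rangle+\frac ak\big(\langle D\omega\,\xi,\theta\rangle+\langle\omega,D\xi\,\theta\rangle\big)+O(a^2)\\&=\langle\omega,\theta\rangle+\frac ak\,\partial\langle\omega,\xi\rangle-a\|\xi\|^2+O(a^2).\end{aligned}$$

The average $[\partial\langle\omega,\xi\rangle]$ is a difference of two values of $\langle\omega,\xi\rangle$, so it is bounded independently of $k$. By (5.3),

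$$[w]\le-ab_0/2+Ca^2+o(1).$$

Fix first a small $a$ and then a large $k$, so that $[w]\le-ab_0/8$ everywhere.

Now let $\Gamma(\theta,y)=\int_0^1(1-\tau)\,w(\theta,y+\tau\theta)\,d\tau$. Integration by parts gives $\partial\Gamma=[w]-w$. For $x=\Phi_\theta(y)$, define

$$G(\theta,x)=\Gamma(\theta,y),\qquad Y(\theta,x)=D\Phi_\theta(y)\theta.$$

The first inequality in (5.1) follows from the choice of $a$. By the chain rule,

$$\langle\nabla_xG(\theta,x)+\omega(x),Y(\theta,x)\rangle=\partial\Gamma+w=[w]\le-ab_0/8 .$$

Multiplying $G$ and $\omega$ by $8/(ab_0)$, with $Y$ unchanged, gives the second. □

We next interpolate a Brouwer function. The *neighbors* of $y\in R^d$ are the points $r\in\{0,\dots,N\}^d$ with $\|y-r\|_\infty<3/4$. There are at most $2^d$ of them.

**Lemma 4** *For every Brouwer function $f$ on $\{0,\dots,N\}^d$, $N\ge1$, there is a smooth map $b:R^d\to R^d$ with the following properties.*

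- (i) *We have $\|b\|\le2$, and the first two derivatives of $b$ are bounded in terms of $d$ alone. Near any $y$, the map $b$ is determined by the values of $f$ at the neighbors of $y$.*
- (ii) *If $y\in[0,N]^d$ and no neighbor of $y$ is a zero of $f$, then $\|b(y)\|\ge1/(2\sqrt d)$.*
- (iii) *For $y\in[0,N]^d$, we have $b_i(y)\ge1/(2d)$ if $y_i\le1/4$, and $b_i(y)\le-1/(2d)$ if $y_i\ge N-1/4$.*

*Proof* Take a smooth $\beta\ge0$ with support in $(-3/4,3/4)^d$ whose integer translates sum to one. Let $\nu_i(r)$ be $1$ if $r_i=0$, $-1$ if $r_i=N$, and $0$ otherwise. Put

$$b(y)=\sum_{r\in\{0,\dots,N\}^d}\beta(y-r)\Big(f(r)+\frac{\nu(r)}{2d}\Big).$$

Property (i) is immediate. On $[0,N]^d$ the weights sum to one. Two neighbors of $y$ are at distance at most one in the maximum norm, so $f$ does not take opposite nonzero values at them. In case (ii), the weighted average of $f$ thus has 1-norm one and Euclidean norm at least $1/\sqrt d$. The remaining term has norm at most $1/(2\sqrt d)$, which proves (ii).

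If $y_i\le1/4$, every neighbor has $r_i=0$ and hence $f_i(r)\ge0$. The opposite face is symmetric, and (iii) follows. □

Now let $n\ge3$ and $d=n-1$. Write points of $R^n$ as $z=(x,s)$ with $x\in R^d$, and put $q(x)=\|x\|^2/(4d)$.

**Lemma 5** *There are constants $M\ge8$ and $0<\alpha\le1$, depending only on $d$, with the following property. Let $f$ be a Brouwer function on $\{0,\dots,N\}^d$, and put*

$$\varepsilon=\frac1{MN},\qquad V_\varepsilon(x)=-\nabla q(x)+\alpha\varepsilon\,\omega(x/\varepsilon).$$

*Then there is a smooth function $\varphi:R^d\to R$ such that:*

- (i) *$|\varphi-q-\varepsilon|\le\varepsilon/4$, $\|\nabla\varphi-\nabla q\|\le1/2$, and all eigenvalues of $\nabla^2\varphi$ lie in $[1/(4d),1]$;*
- (ii) *near any $x$, the function $\varphi$ is determined by the values of $f$ at the neighbors of $Nx$;*
- (iii) *if $\bar x\in[0,1]^d$ and no neighbor of $N\bar x$ is a zero of $f$, then some $x'\in[0,1]^d$ satisfies*

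$$\varphi(x')-\varphi(\bar x)+\langle V_\varepsilon(\bar x),x'-\bar x\rangle\le-\alpha^2\varepsilon^2/16. \tag{5.4}$$

*Proof* Using a cutoff in $\|b\|$, choose a smooth function $\hat G(b,y)$ on $R^d\times R^d$ that is periodic in $y$ and equals $G(b/\|b\|,y)$ for $\|b\|\ge1/(4\sqrt d)$. With $b$ from Lemma 4, put

$$\gamma(x)=\varepsilon^2\hat G(b(Nx),x/\varepsilon).$$

Since $N\varepsilon=1/M$, the chain rule gives a constant $C_0\ge1$, independent of $M\ge1$, $N$ and $f$, such that

$$|\gamma|\le C_0\varepsilon^2,\qquad\|\nabla\gamma\|\le C_0\varepsilon,\qquad\|\nabla^2\gamma\|\le C_0,$$

$$\big\|\nabla\gamma(x)-\varepsilon\nabla_y\hat G(b(Nx),x/\varepsilon)\big\|\le C_0\varepsilon/M. \tag{5.5}$$

Take $M=8C_0$, $\alpha=1/(4dC_0)$ and $\varphi=q+\varepsilon+\alpha\gamma$. Then (i) and (ii) hold.

For (iii), Lemma 4(ii) gives $\|b(N\bar x)\|\ge1/(2\sqrt d)$. Put

$$\theta=\frac{b(N\bar x)}{\|b(N\bar x)\|},\qquad Y=Y(\theta,\bar x/\varepsilon),\qquad\tau=\frac\alpha8,\qquad x'=\bar x+\tau\varepsilon Y .$$

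Since $\|Y\|\le2$, we have $N\|x'-\bar x\|\le1/4$. If $N\bar x_i\le1/4$, Lemma 4 gives $\theta_i\ge1/(4d)$, so $Y_i\ge0$ by (5.1). Likewise $Y_i\le0$ if $N\bar x_i\ge N-1/4$. Hence $x'\in[0,1]^d$. By (i), (5.1) and (5.5), the left side of (5.4) is at most

$$\alpha\tau\varepsilon\,\langle\nabla\gamma(\bar x)+\varepsilon\omega(\bar x/\varepsilon),Y\rangle+2\tau^2\varepsilon^2\le-\tfrac34\alpha\tau\varepsilon^2+2\tau^2\varepsilon^2=-\frac{\alpha^2\varepsilon^2}{16}.\qquad\square$$

In Theorems 3 and 5, a *method* may be randomized, knows $F$ and $T$, and may compute without limit. It learns about the constraints only through calls. A call is either a query to the oracle or a request for $(u(t),\lambda(t))$ at a chosen $t$, so discretization methods are included.

**Theorem 3** *Let $n\ge3$. There is a continuous mapping $F$, Lipschitz on $Q_0$, with the following property for all sufficiently small $\delta$. If a method uses at most $k$ calls and finds a $\delta$-approximate solution with probability at least $1/2$ for every system satisfying Assumption 1, then*

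$$k\ge c\,\delta^{-(n-2)/2}.$$

*This holds even if the oracle returns a most violated constraint and a point with $h\le-1/8$ is given.*

*Proof* Let $\varepsilon_j=1/(4^jM)$. Take a smooth function $\chi$ with support in $(1/2,2)$ that equals one on $[3/4,5/4]$, and define

$$F(x,s)=\Big(-\nabla q(x)+\alpha\sum_{j\ge0}\chi\Big(\frac{s-q(x)}{\varepsilon_j}\Big)\varepsilon_j\,\omega(x/\varepsilon_j),\ 1\Big).$$

The series converges uniformly. Its terms have disjoint supports, and their derivatives on $Q_0$ are bounded independently of $j$. So $F$ is continuous on $R^n$ and Lipschitz on $Q_0$.

Fix $j$, and let $N=4^j$ and $\varepsilon=\varepsilon_j$. For a Brouwer function $f$, take $\varphi$ from Lemma 5. Use the box inequalities and the tangent inequalities

$$\tfrac12\big(\varphi(\zeta)+\langle\nabla\varphi(\zeta),x-\zeta\rangle-s\big)\le0,\qquad\zeta\in[-1,2]^d. \tag{5.6}$$

Index the latter through a fixed continuous surjection from $[0,1]$ onto $[-1,2]^d$, and take $T=[0,1]\cup\{2,\dots,2n+1\}$. By Lemma 5(i), $\|\nabla\varphi\|\le3/2$ on $[-1,2]^d$ and $0<\varphi<1/2$ on $[0,1]^d$. Therefore Assumption 1 holds, $h(e/2,3/4)\le-1/8$, and

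$$X=\{(x,s)\in[0,1]^n\mid s\ge\varphi(x)\}.$$

We first show that a call can be answered from at most $2^d$ values of $f$. For a request of $(u(t),\lambda(t))$, this is Lemma 5(ii). Consider an oracle query at $(x,s)$. If $x\in[-1,2]^d$, the left side of (5.6) has its unique maximum at $\zeta=x$, and Lemma 5(ii) applies again. Otherwise its gradient in $\zeta$, namely $\frac12\nabla^2\varphi(\zeta)(x-\zeta)$, does not vanish on the cube. All maximizers then lie on the boundary of $[-1,2]^d$, near which $\varphi$ does not depend on $f$. In both cases, a comparison with the box inequalities determines the least index of a most violated constraint.

Next let $z=(x,s)$ be a $\delta$-approximate solution, with $\delta\le1$. The box inequalities give $z\in Q_0$. Let $\bar x$ be the projection of $x$ onto $[0,1]^d$, so that $\|x-\bar x\|\le\sqrt d\,\delta$, and put $\bar z=(\bar x,\varphi(\bar x))\in X$. From $h(z)\le\delta$ we obtain

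$$s\ge\varphi(x)-2\delta\ge\varphi(\bar x)-C\delta .$$

Since the last component of $F$ is one, $F(z)^T(z-\bar z)\le\delta$ gives $s\le\varphi(\bar x)+C\delta$. Thus $\|z-\bar z\|\le C\delta$. The function $g$ is Lipschitz on $Q_0$ with a constant independent of $f$ and $j$. Hence $g(\bar z)\le C_1\delta$, where $C_1$ depends only on $n$.

By Lemma 5(i), $F(\bar z)=(V_\varepsilon(\bar x),1)$. If no neighbor of $N\bar x$ is a zero of $f$, then (5.4) and the feasible point $(x',\varphi(x'))$ give $g(\bar z)\ge\alpha^2\varepsilon^2/16$.

Choose the largest $j$ with $\alpha^2\varepsilon_j^2/16>C_1\delta$. Then $N\ge c\delta^{-1/2}$, and every $\delta$-approximate solution reveals a zero of $f$ among the neighbors of $N\bar x$. Run the method, inspect these neighbors, and repeat until a zero is found. The expected number of evaluations of $f$ is at most $2^{d+1}(k+1)$. By Proposition 2, this is at least $cN^{d-1}\ge c\delta^{-(n-2)/2}$. □

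Theorem 3 shows that the exponents for the number of calls in Theorem 2 and Corollary 2 cannot be improved when $n\ge3$. The optimality of the number of evaluations of $F$ is a more direct consequence of [4].

**Theorem 4** *Let $n\ge2$, $X=[0,1]^n$, and let $\delta$ be sufficiently small. Suppose that an algorithm accesses $F$ only by evaluation and finds a $\delta$-approximate solution with probability at least $1/2$ for every 1-Lipschitz $F$. Then it needs at least $c\delta^{-(n-1)}$ evaluations in the worst case.*

*Proof* Apply Lemma 4 in dimension $n$. Let $y(x)$ be the projection of $2N(x-e/4)$ onto $[0,N]^n$. Put $F(x)=-b(y(x))/(C_2N)$, where $C_2$ depends only on $n$ and makes $F$ 1-Lipschitz with $\|F\|\le1$. One value of $F$ requires at most $2^n$ values of $f$.

Let $x\in X$. By Lemma 4(iii), $b_i(y(x))>0$ implies $x_i<3/4$, and $b_i(y(x))<0$ implies $x_i>1/4$. So $x+\frac14\operatorname{sign}b(y(x))\in X$, and

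$$g(x)\ge\frac{\|b(y(x))\|_1}{4C_2N}.$$

This is at least $c/N$ unless a neighbor of $y(x)$ is a zero of $f$. On the other hand, the projection of a $\delta$-approximate solution onto $X$ has gap at most $C\delta$. Take $N=\lfloor c'/\delta\rfloor$ with $c'$ small, and apply Proposition 2 as in the preceding proof. □

The data in (5.6) are uniformly Lipschitz in the $(n-1)$-dimensional parameter $\zeta$, but only continuous in $t$. If $u$ and $\lambda$ have a fixed Lipschitz constant on an interval, a uniform grid of $O(1/\delta)$ indices suffices. This is fewer than the bound of Theorem 2 when $n\ge5$. Our last result shows that the exponent of the grid cannot be lowered by more than $2/n$.

**Theorem 5** *Let $n\ge3$ and let $\delta$ be sufficiently small. Consider the instances with $T=[0,1]\cup\{2,\dots,2n+1\}$ in which $u,\lambda$ are $C$-Lipschitz on $[0,1]$ and $F$ is $C$-Lipschitz on $Q_0$, for a suitable constant $C$. A method that finds a $\delta$-approximate solution with probability at least $1/2$, for every such instance and every oracle, needs at least $c\delta^{-(n-2)/n}$ calls in the worst case.*

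*Proof* Keep the notation of Lemma 5, and put $\varrho=\varepsilon^{d-1}$ and $F(x,s)=(\varrho V_\varepsilon(x),1)$. A sweep along parallel segments gives a $(C/\varrho)$-Lipschitz curve $\zeta:[0,1]\to[-1,2]^d$ that passes within $\alpha\varepsilon/4$ of every point of this cube. Use (5.6) with $\varrho\varphi$ in place of $\varphi$, and only for $\zeta=\zeta(t)$. Together with the box inequalities, these data satisfy Assumption 1 and the stated Lipschitz bounds.

The value at $x$ of the tangent to $\varphi$ at $\zeta$ is less than $\varphi(x)$ by an amount between $\|x-\zeta\|^2/(8d)$ and $\|x-\zeta\|^2/2$. For $x\in[-1,2]^d$, the best available tangent therefore loses at most $\alpha^2\varepsilon^2/32$, and its point $\zeta$ is within $C\varepsilon$ of $x$. It is determined by at most $C$ values of $f$. For other $x$, the oracle returns a box inequality violated by more than one. Thus every call can be answered from at most $C$ values of $f$.

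Let $z=(x,s)$ be a $\delta$-approximate solution, and let $\bar x$ be the projection of $x$ onto $[0,1]^d$. Then $\|x-\bar x\|\le C\delta$ and

$$s\ge\varrho\big(\varphi(\bar x)-\alpha^2\varepsilon^2/32\big)-C\delta .$$

Suppose that no neighbor of $N\bar x$ is a zero of $f$. Then (5.4) and the feasible point $(x',\varrho\varphi(x'))$ give

$$\delta\ge g(z)\ge\varrho\alpha^2\varepsilon^2/32-C\delta=\alpha^2\varepsilon^n/32-C\delta .$$

This is impossible when $N=\lfloor c'\delta^{-1/n}\rfloor$ and $c'$ is small. Proposition 2 now gives the lower bound $cN^{n-2}$. □

## 6 Conclusion

We have replaced finite termination for LSIVI$(X,F)$ by matching bounds. Let the dimension $n\ge3$ be fixed, the constraint data be continuous, and a modulus of continuity of $F$ be known. Then $\Theta(\delta^{-(n-2)/2})$ searches for a violated constraint are necessary and sufficient in the worst case. For Lipschitz mappings, the same method also uses the optimal order of function evaluations.

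These results count oracle calls and evaluations. We have not optimized the auxiliary polyhedral computations or the dependence on $n$, and we make no claim about practical running time. We leave open whether $\log^2(2/\delta)$ is the right order for $n=2$. For $n\ge3$ and data that are Lipschitz on an interval, the best exponent lies between $(n-2)/n$ and $\min\{1,(n-2)/2\}$, and its value is also open.
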